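# The minimax error of classification for high dimensional data with a graphical covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two $p$-variate normal groups share an unknown covariance matrix whose inverse lies in a known linear space, and only $n\le p$ degrees of freedom are available to estimate it. No bound is placed on its eigenvalues, and no sparsity on the mean difference. Let $d$ be the larger of $p$ and the dimension of the space. Suppose that both sample sizes and $n/(d^{1/2}\log^4p)$ tend to infinity. A minimum distance rule is constructed, and an explicit asymptotic bound on its errors is proved uniformly in the parameters. For the graphical model of any connected graph, this bound is the asymptotic minimax error over all rules. With equal sample sizes, it agrees with the known-covariance error as long as the squared Mahalanobis distance is at most $4(p/n)^{1/2}$, and follows a different formula beyond that point. On the eight-neighbour lattice the minimax error is $1/2$ at every distance when $n\le p^{1/2}-4$, so the condition on $n$ is sharp there up to the logarithm. The rule has a closed form for decomposable graphs; no efficient algorithm is claimed in general.

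*AMS subject classification:* primary 62H30; secondary 62C20, 62H12

*Keywords:* Graphical model; Mahalanobis distance; Minimax rule; Misclassification error; Singular Wishart; Unbiased estimation

## 1. Introduction

Independent samples of sizes $N_1$ and $N_2$ are drawn from the groups $\Pi_i=N_p(\mu_i,\Sigma)$, $i=1,2$, and a further observation $x_0$ is to be assigned to one of them. Let $\bar x_1,\bar x_2$ be the sample means, and $S$ the pooled covariance matrix on $n=N_1+N_2-2$ degrees of freedom. We write

$$\Theta=\Sigma^{-1},\qquad \Delta^2=(\mu_1-\mu_2)'\Theta(\mu_1-\mu_2),$$

and $e_i$ for the probability of misclassifying an observation from $\Pi_i$. Given a symmetric matrix $Q$, the minimum distance rule chooses the group with the smaller value of

$$D_i^2=(1+N_i^{-1})^{-1}(x_0-\bar x_i)'Q(x_0-\bar x_i).\tag{1.1}$$

When $n\ge p$ and $Q=S^{-1}$, the errors depend on the parameters only through $\Delta$, however ill conditioned $\Sigma$ may be. Srivastava [20] pointed out that the invariance behind this property has to be given up in high dimensions. He proposed the Moore–Penrose inverse $Q=S^+$, while Saranadasa [19] had studied $Q=I$. For $n<p$, neither choice offers a guarantee in terms of $\Delta$. If $\Sigma$ is diagonal and $n$ variables that carry no mean difference have variance $T\to\infty$, the errors of both rules tend to $1/2$.

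We ask what can be guaranteed in terms of $\Delta$ alone when $S$ is singular. Some structure is necessary, and we assume that

$$\Theta\in\mathcal L,\tag{1.2}$$

where $\mathcal L$ is a known linear space of symmetric matrices. The main example is the graphical model $\mathcal L_G$ of a graph $G$ on $p$ vertices, in which $\Theta_{ij}=0$ for distinct nonadjacent $i,j$. Its dimension is $p$ plus the number of edges. Every positive definite member of $\mathcal L$ is allowed. The minimax error is

$$R(\Delta)=\inf\,\sup\,\tfrac12(e_1+e_2).\tag{1.3}$$

The infimum is over all rules. The supremum is over all parameters that satisfy (1.2) and have Mahalanobis distance at least $\Delta$.

Put

$$\kappa=(p/n)^{1/2},\qquad \tau=p(N_1^{-1}+N_2^{-1}).$$

For known $\Sigma$, the classical asymptotic error is $\Phi(-\omega_0/2)$, where $\omega_0^2=\Delta^4/(\Delta^2+\tau)$. Raudys and Young [18] review this formula, and also work on block and tree dependence according to which, under regularity conditions, estimating $O(p)$ common covariance parameters leaves it unchanged. Later results, such as those of Bickel and Levina [2], Fan et al. [10], Dobriban and Wager [9] and Cai and Zhang [3], restrict the spectrum of $\Sigma$ and assume decay, sparsity or randomness of the signal. Spectral restrictions have been removed for the different problem of recovering the graph; see Misra et al. [17] and Kelner et al. [15]. We cannot proceed by learning the two distributions in total variation, since for $\mathcal L_G$ this takes a number of observations of the order of $\dim\mathcal L_G$; see Devroye et al. [8].

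Let $d=\max(p,\dim\mathcal L)$ and $\ell=\log(2p)$. Our asymptotic assumptions are

$$n\le p,\qquad \min(N_1,N_2)\to\infty,\qquad \theta:=d^{1/2}\ell^4/n\to0.\tag{1.4}$$

For graphs with $O(p)$ edges they allow $n\asymp p^\delta$ with any $1/2<\delta<1$. Define $\omega=\omega(\Delta)>0$ by

$$\omega^2=\begin{cases}\dfrac{\Delta^4}{\Delta^2+\tau},&\Delta^2\le\tau/\kappa,\\[2ex] \dfrac{(1+2\kappa)\Delta^2-\tau}{(1+\kappa)^2},&\Delta^2>\tau/\kappa.\end{cases}\tag{1.5}$$

As a function of $\Delta^2$, the second branch is the tangent to the first at $\tau/\kappa$. We prove that under (1.4), for the graphical model of every connected graph,

$$R(\Delta)=\Phi(-\omega/2)+o(1)\qquad\text{uniformly in }\Delta>0.\tag{1.6}$$

Thus the answer does not depend on the graph. Ignorance of $\Sigma$ costs nothing up to $\Delta^2=\tau/\kappa$, which is asymptotically $4(p/n)^{1/2}$ when $N_1=N_2$. Beyond that point $\omega<\omega_0$, even for a Markov chain. The bound is attained by a rule of the form (1.1) that does not use $\Delta$, and its guarantee holds for every $\mathcal L$ satisfying (1.4).

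The rule is defined in Section 2, and its errors are evaluated in Section 3. Section 4 gives the matching lower bound and shows that the condition on $n$ cannot be dropped. The result on unbiased estimation on which the rule rests is proved in the Appendix.

Throughout, $C$ and $c$ are positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the norm of the inner product $\langle A,B\rangle=\operatorname{tr}A'B$. Also $\operatorname{sym}A=(A+A')/2$.

## 2. Classification when the inverse covariance matrix has a linear structure

In Section 2.1 we find a substitute for $S^{-1}$. In Section 2.2 we add to it a correction for its own variability.

### 2.1. Unbiased estimation of the inverse covariance matrix

Let $y_1,\dots,y_b$ be iid $N_p(0,\Sigma)$ and $V=\sum y_iy_i'$. Under (1.2) their distributions form an exponential family with an open parameter set. Hence $\{\operatorname{tr}AV:A\in\mathcal L\}$ is a complete sufficient statistic, and at most one function of it is unbiased for $\Theta$. Such a function exists even when $V$ is highly singular.

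**Theorem 2.1.** *Suppose that $b\le p$ and $\eta:=(d^{1/2}\ell^4/b)^{1/2}\le c$. Then $\Theta$ has a uniformly minimum variance unbiased estimator $\hat\Theta$. For every positive definite $\Theta\in\mathcal L$, the matrix $E=\Sigma^{1/2}\hat\Theta\Sigma^{1/2}-I$ satisfies*

(a) $\mathbb E(u'Ev)^2\le C\eta$ *for all unit vectors $u,v$;*

(b) $\mathbb E\|E\|_F^2\le C\eta p$;

(c) $\mathbb E\{\|E\|-(p/b)^{1/2}\}_+^2\le C\eta p/b$.

The coefficient one of $(p/b)^{1/2}$ in (c) is needed for the constants in (1.5).

### 2.2. The sample distance

By Helmert's transformation, $nS=\sum_{i=1}^ny_iy_i'$, where the $y_i$ are iid $N_p(0,\Sigma)$ and independent of $(x_0,\bar x_1,\bar x_2)$. Let

$$k=\lceil\log(1/\theta)\rceil,\qquad b=\lfloor n/(k+1)\rfloor,$$

and form $k+1$ disjoint batches of $b$ of these vectors. Under (1.4), Theorem 2.1 applies to each batch once $n$ is large.

Let $\hat\Theta_1,\dots,\hat\Theta_k$ be the estimators from the first $k$ batches, and let $\bar\Theta$ be their average. Let $S_0$ be the average of $y_iy_i'$ over the last batch. We propose the rule (1.1) with

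$$Q=\bar\Theta+\Big(\frac np\Big)^{1/2}\frac1{k^2}\sum_{j=1}^k(\hat\Theta_j-\bar\Theta)S_0(\hat\Theta_j-\bar\Theta).\tag{2.1}$$

The second term gives more weight to the directions in which $\bar\Theta$ is unreliable. Such a direction behaves like a variable on which many others are regressed. A mean difference along it makes all those regressions noisy, but it can be detected directly. The matrix $Q$ need not be positive definite; only $D_2^2-D_1^2$ is used.

### 2.3. An example

Suppose that $G$ is decomposable, with cliques $K$ and separators $J$ counted with multiplicity. Then the estimator of Theorem 2.1 is the known one (see Wiesel et al. [23]),

$$\hat\Theta=\sum_K(b-|K|-1)[V_{KK}^{-1}]-\sum_J(b-|J|-1)[V_{JJ}^{-1}],$$

where the brackets denote padding with zeros. This covers, for instance, a first order autoregression with arbitrary time-varying coefficients and variances. For a general $\mathcal L$, we obtain $\hat\Theta$ as a conditional expectation.

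Let $N_1=N_2$, $p/n\to\infty$ and $\Delta^2/(2\kappa)\to r$. With known $\Sigma$ the limiting error is $\Phi(-r/2)$. The limit of (1.6) is the same for $r\le2$, and is $\Phi(-\sqrt{r-1})$ for $r>2$. Some values are given in Table 1.

**Table 1.** Limiting minimax errors for a connected graph under (1.4)

| $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\Sigma$ known | 0.309 | 0.159 | 0.067 | 0.0062 | $2.9\times10^{-7}$ |
| $\Sigma$ unknown | 0.309 | 0.159 | 0.079 | 0.0228 | $1.3\times10^{-3}$ |

## 3. Evaluation of the misclassification errors

Assume (1.4), and fix an arbitrary sequence of parameters with $\Delta>0$. Since the sequence is arbitrary, the conclusion will be uniform. By symmetry it is enough to treat $e_1$.

We multiply all observations by $\Sigma^{-1/2}$, and in this section write $Q$ for $\Sigma^{1/2}Q\Sigma^{1/2}$. The mean difference becomes $\Delta u$ with $|u|=1$. Let $E_j=\Sigma^{1/2}\hat\Theta_j\Sigma^{1/2}-I$, let $\bar E$ be their average, and put $F_j=E_j-\bar E$. Then

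$$Q=I+\bar E+\frac1{\kappa k^2}\sum_jF_jWF_j,$$

where $bW\sim W_p(I,b)$ is independent of the $E_j$.

We have $\kappa\ge1$, $k\to\infty$, $b\to\infty$ and $p/b\sim k\kappa^2$. Also $\eta^2\sim k\theta$, so $k\eta\to0$. Parts (b) and (c) of Theorem 2.1 and a union bound give

$$\max_j\|E_j\|\le(1+o_P(1))\kappa\sqrt k,\qquad \max_j\|E_j\|_F=o_P(\sqrt p).\tag{3.1}$$

The same bounds hold for $\bar E$, and with a factor 2 for the $F_j$. Define

$$\Psi=k^{-2}\sum_jE_j^2,\qquad y=u'\Psi u,\qquad Q_0=I+\bar E+\Psi/\kappa.$$

We shall not need the distribution of $y$.

We first study $Q_0$. For $j\ne l$, condition on $E_l$ and use (a), and then use (c). This gives

$$\mathbb E|u'E_jE_lu|\le C(\eta k)^{1/2}\kappa,\qquad \mathbb E|u'E_jE_l^2u|\le C\eta^{1/2}k\kappa^2.\tag{3.2}$$

By (a) and the first of these bounds,

$$u'\bar Eu=o_P(1),\qquad |\bar Eu|^2=y+o_P(\kappa).\tag{3.3}$$

Next, $u'\bar E\Psi u=k^{-3}\sum_{j,l}u'E_jE_l^2u$. The terms with $j=l$ contribute at most $k^{-1}y\max_j\|E_j\|=o_P(1)\kappa y$ in absolute value. The others contribute $o_P(\kappa^2)$, by (3.2). Finally, (3.1) gives $\|\Psi\|\le(1+o_P(1))\kappa^2$, and so $|\Psi u|^2\le(1+o_P(1))\kappa^2y$. Expanding the square, we obtain

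$$\begin{aligned}u'Q_0u&=(1+o_P(1))(1+y/\kappa),\\ |Q_0u|^2&\le1+2y/\kappa+2y+o_P(1)(\kappa+y).\end{aligned}\tag{3.4}$$

We now pass from $Q_0$ to $Q$. Since $\sum F_j^2=\sum E_j^2-k\bar E^2$,

$$Q-Q_0=-\frac{\bar E^2}{k\kappa}+H,\qquad H=\frac1{\kappa k^2}\sum_jF_j(W-I)F_j.$$

By (3.1) and (3.3),

$$\frac{u'\bar E^2u}{k\kappa}=o_P(1)(1+y/\kappa),\qquad \frac{|\bar E^2u|^2}{k^2\kappa^2}=o_P(1)(\kappa+y).$$

For a fixed symmetric $F$, the second moments of the Wishart distribution give

$$\begin{aligned}\mathbb E\{u'F(W-I)Fu\}^2&=2|Fu|^4/b,\\ \mathbb E|F(W-I)Fu|^2&\le2\|F\|_F^2|Fu|^2/b,\\ \mathbb E\|F(W-I)F\|_F^2&\le2\|F\|_F^4/b.\end{aligned}$$

We apply these conditionally on the $F_j$. Since $\sum|F_ju|^2\le k^2y$ and $\max_j\|F_j\|_F^2/b=o_P(k\kappa^2)$, we get

$$u'Hu=o_P(1)\,y/\kappa,\qquad |Hu|^2=o_P(1)\,y,\qquad \|H\|_F^2=o_P(p).$$

Hence (3.4) holds with $Q$ in place of $Q_0$. Moreover, (3.1) and $\|F_j^2\|_F\le\|F_j\|\|F_j\|_F$ give

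$$\|Q-I\|_F^2=o_P(p).\tag{3.5}$$

We can now evaluate the error. Let $a_i=(1+N_i^{-1})^{-1/2}$, $z_i=a_i(x_0-\bar x_i)$ and $\rho=a_1a_2$. Put $w_1=z_2-z_1$ and $w_2=z_2+z_1$, as in the decomposition used in [20]. Then $D_2^2-D_1^2=w_1'Qw_2$. When $x_0$ comes from $\Pi_1$, the vectors $w_1,w_2$ and the matrix $Q$ are independent, with

$$w_1\sim N_p(a_2\Delta u,\,2(1-\rho)I),\qquad w_2\sim N_p(a_2\Delta u,\,2(1+\rho)I).$$

Therefore

$$e_1=\mathbb E\,\Phi\Big(-\frac{a_2\Delta\,u'Qw_1}{(2+2\rho)^{1/2}|Qw_1|}\Big),\tag{3.6}$$

apart from the event $Q=0$, whose probability tends to zero by (3.5).

Write $w_1=a_2\Delta u+\sigma\xi$, where $\xi$ is standard normal and $\sigma^2=2(1-\rho)\sim\tau/p\to0$. We have $\xi'Qu=O_P(1)|Qu|$, and $|(Q-I)\xi|=o_P(\sqrt p)$ by (3.5). It follows that

$$|Qw_1|^2=(1+o_P(1))(\Delta^2|Qu|^2+\tau).$$

So the ratio in (3.6) equals $(1+o_P(1))Z/2+o_P(1)$, where

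$$Z=\frac{\Delta^2u'Qu}{(\Delta^2|Qu|^2+\tau)^{1/2}}.$$

Put $s=\Delta^2(1+y/\kappa)\ge\Delta^2$ and $g=(1+2\kappa)\Delta^2-\tau$. By (3.4) for $Q$, $Z$ is positive with probability tending to one, and

$$Z^{-2}\le(1+o_P(1))\frac{2(1+\kappa)s-g}{s^2}+o_P(1)\frac{\kappa}{\Delta^2}.$$

The derivative of $\{2(1+\kappa)s-g\}/s^2$ has the sign of $g-(1+\kappa)s$. Its maximum over $s\ge\Delta^2$ is thus attained at $s=\max\{\Delta^2,g/(1+\kappa)\}$, and it equals $\omega^{-2}$. On both branches of (1.5) we also have $\kappa/\Delta^2\le2\omega^{-2}$. Hence $Z\ge(1-o_P(1))\omega$.

Finally, $\sup_{x\ge0}\{\Phi(-(1-\varepsilon)x+\varepsilon)-\Phi(-x)\}\to0$ as $\varepsilon\to0$. This proves the following theorem.

**Theorem 3.1.** *Assume (1.4). For any sequence of linear spaces $\mathcal L$, the rule given by (1.1) and (2.1) satisfies*

$$\max(e_1,e_2)\le\Phi(-\omega(\Delta)/2)+o(1),$$

*uniformly over all $\mu_1\ne\mu_2$ and all positive definite $\Theta\in\mathcal L$.*

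## 4. Lower bounds for the misclassification errors

Both lower bounds use the following reduction, in which $n$ and $p$ are fixed. Let $A_T$ be nonsingular matrices that do not depend on the parameters. Let $\pi$ be a prior for $(\mu_1,\mu_2,\Sigma)$ under which every $\Sigma$ is a limit, as $T\to\infty$, of matrices $A_T\Sigma_TA_T'$ with $\Sigma_T^{-1}\in\mathcal L$. If $r(\pi)$ is its Bayes risk for the criterion $(e_1+e_2)/2$, then

$$R(\Delta)\ge r(\pi)-\pi\{\text{Mahalanobis distance}\le\Delta\}.\tag{4.1}$$

Indeed, multiplying the data by $A_T$ does not change the minimax error. The triple $(\mu_1,\mu_2,A_T\Sigma_TA_T')$ belongs to the transformed model. Its Mahalanobis distance converges to that of $(\mu_1,\mu_2,\Sigma)$, and the law of the data converges in total variation. Dominated convergence gives (4.1).

### 4.1. Connected graphs

Let $G$ be connected, and assume (1.4). Take a spanning tree rooted at vertex 1, and write $j^-$ for the parent of $j$. For real numbers $\beta_j$ and independent standard normal $z_j$, define

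$$X_1=Tz_1,\qquad X_j=(1+\beta_j/T)X_{j^-}+z_j\quad(j\ge2).$$

The inverse covariance matrix of $X$ lies in $\mathcal L_G$. Let $A_TX$ have coordinates $X_1/T$ and $X_j-X_{j^-}$, $j\ge2$. By induction along the tree, $X_j/T\to z_1$ for every $j$. So the coordinates of $A_TX$ tend to $z_1$ and $\beta_jz_1+z_j$.

In (4.1) we may therefore use the model in which an observation has coordinates

$$\zeta=\sqrt h\,a+z_1,\qquad \alpha_j+\beta_j\zeta+\delta_ja+z_j\quad(j\ge2),\tag{4.2}$$

where $a=1$ in $\Pi_1$ and $a=0$ in $\Pi_2$. Its squared Mahalanobis distance is $h+\sum\delta_j^2$.

Given any sequence $\Delta>0$, set

$$h=\frac{(\Delta^2-\tau/\kappa)_+}{1+\kappa},\qquad v=\frac{(\Delta^2-h)^2}{\Delta^2-h+\tau+\kappa^2h}.$$

Then $h+v=\omega^2$. This is immediate when $h=0$. When $h>0$, it follows from $\tau+\kappa^2h=\kappa(\Delta^2-h)$. The lower bound is trivial if $\omega\to\infty$. By passing to subsequences, we may thus assume that $h$ and $v$ have finite limits $h_*$ and $v_*$.

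Take independent priors $\alpha_j,\beta_j\sim N(0,B^2)$ and $\delta_j\sim N(0,t^2)$, where

$$(p-1)t^2=(1+p^{-1/4})(\Delta^2-h).$$

The last term of (4.1) then tends to zero. Let $q=p/\tau=N_1N_2/(N_1+N_2)$, so that $q\to\infty$. Since $\tau\ge2\kappa^2\ge2$ and $h,v$ are bounded, $\Delta^2=O(\tau)$. Hence $t^2q=O(1)$.

Arrange the $n+3$ observations, including $x_0$, as columns, and now let $\zeta\in\mathbb R^{n+3}$ be the first row. Let $a^{(i)}$ be the vector of values of $a$ when $x_0$ comes from $\Pi_i$. Given $\zeta$, the other rows are iid centred normal with covariance matrix

$$I+B^2(\mathbf 1\mathbf 1'+\zeta\zeta')+t^2a^{(i)}a^{(i)\prime}.$$

Let $P$ be the orthogonal projection onto $\{\mathbf 1,\zeta\}^\perp$. For a row $w$, the conditional law of $(I-P)w/B$ given $Pw$ converges in total variation as $B\to\infty$, to a limit that does not depend on $i$. So we may let $B\to\infty$ for each $n$, and retain only $\zeta$ and the projected rows. On the range of $P$ these rows have covariance matrix

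$$C_i=I+t^2f_if_i',\qquad f_i=Pa^{(i)}.$$

Suppose that $x_0$ comes from $\Pi_1$. The vector $f_2$ is the residual from regressing $a^{(2)}$ on $\mathbf 1$ and $\zeta$. The centred sums of squares and products in this regression are

$$S_{aa}=q+O(1),\qquad S_{a\zeta}=q\sqrt h+O_P(\sqrt q),\qquad S_{\zeta\zeta}=n+qh+o_P(n).$$

The vector $e=f_1-f_2$ is the projection of the coordinate vector belonging to $x_0$. Consequently

$$|e|^2=1+o_P(1),\qquad e'f_2=O_P(1),\qquad |f_2|^2=(1+o_P(1))\frac{qn}{n+qh}.$$

In particular, $p/|f_2|^2=(1+o_P(1))(\tau+\kappa^2h)$.

With $f=f_2+e/2$ we have $C_1-C_2=t^2(fe'+ef')$. The formula for the inverse of a rank one perturbation gives

$$e'C_2^{-1}e=1+o_P(1),\qquad f'C_2^{-1}e=O_P(1),\qquad f'C_2^{-1}f=\frac{|f_2|^2}{1+t^2|f_2|^2}+O_P(1).$$

The last quantity tends to infinity in probability. Let $\lambda_1,\lambda_2$ be the two possibly nonzero eigenvalues of $C_2^{-1}(C_1-C_2)$. Then

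$$\begin{aligned}\frac{p-1}2(\lambda_1^2+\lambda_2^2)&=(p-1)t^4\{(f'C_2^{-1}f)(e'C_2^{-1}e)+(f'C_2^{-1}e)^2\}\\&=(1+o_P(1))\frac{(pt^2)^2}{pt^2+p/|f_2|^2}=v_*+o_P(1).\end{aligned}$$

Given $\zeta$, the log likelihood ratio of the projected rows is distributed as

$$\tfrac12\sum_{i=1}^2\{\lambda_i\chi^2_{p-1,i}-(p-1)\log(1+\lambda_i)\},$$

with independent chi-square variables. Its conditional law therefore tends in probability to $N(v_*/2,v_*)$. The log likelihood ratio of $\zeta$ is exactly $N(h/2,h)$.

The total log likelihood ratio $\Lambda$ thus tends in law to $N(\omega_*^2/2,\omega_*^2)$, where $\omega_*^2=h_*+v_*$. The Bayes risk $\frac12\mathbb E\min\{1,\exp(-\Lambda)\}$ tends to $\Phi(-\omega_*/2)$. Since $\omega$ increases with $\Delta$, we may combine this with Theorem 3.1 to obtain our main result.

**Theorem 4.1.** *Let $\mathcal L=\mathcal L_G$ for any sequence of connected graphs, and assume (1.4). Then*

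$$\sup_{\Delta>0}\,\big|R(\Delta)-\Phi(-\omega(\Delta)/2)\big|\to0.$$

*The rule given by (1.1) and (2.1) is asymptotically minimax for all $\Delta$ simultaneously.*

**Remark 4.1.** Take $Q=\Theta$ in Section 3. In the argument above, take $h=0$ and $\beta_j=0$, and project only off $\mathbf 1$. The same calculations show that $\Phi(-\omega_0/2)$ is the asymptotic minimax error when $\Sigma$ is known. The two rows of Table 1 are therefore comparable.

### 4.2. Samples smaller than the square root of the dimension

First let $\Sigma$ be unrestricted, in dimension $m\ge n+4$. Let the last $m-1$ coordinates form a standard normal vector $x$. Let the first coordinate be $\beta'x+\varepsilon(2\Delta a+z_1)$, with $a$ and $z_1$ as in (4.2). The Mahalanobis distance is $2\Delta$.

Take the prior $\beta\sim N_{m-1}(0,I)$, and let $X$ be the $(m-1)\times(n+3)$ matrix of the last coordinates. Given $X$, the first row of the data is

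$$N_{n+3}(2\varepsilon\Delta a^{(i)},\,X'X+\varepsilon^2I).$$

Since $X'X$ is almost surely nonsingular, the Bayes risk tends to $1/2$ as $\varepsilon\to0$.

Now let $G$ be the $m\times m$ lattice with horizontal, vertical and diagonal neighbours, so that $p=m^2$ and $d\le5p$. We embed the preceding problem in $\mathcal L_G$. The device is the transversality condition of Colin de Verdière [6]. Nearly singular models on grids were also used, for a different purpose, by Kelner et al. [16].

The quadratic form

$$\sum_{i,j<m}(x_{ij}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1})^2+\sum_{i<m}(x_{i,i+1}-x_{i+1,i})^2$$

has a positive semidefinite matrix $K\in\mathcal L_G$. Its kernel is the $m$-dimensional space $U=\{x:x_{ij}=c_i+c_j\}$. The squares $(c_i+c_j)^2$ span all quadratic forms in $c_1,\dots,c_m$. So every positive definite form $\Omega$ on $U$ is the restriction of a diagonal matrix $A$.

For large $T$, the matrix $T^2K+A\in\mathcal L_G$ is positive definite. Let $A_T$ fix $U$ and multiply $U^\perp$ by $T$. The transformed inverse covariance matrix tends to $\Omega\oplus K|_{U^\perp}$. With means in $U$, the limit is the unrestricted $m$-dimensional problem together with independent noise of known distribution. Thus (4.1) gives the following theorem.

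**Theorem 4.2.** *For the eight-neighbour square lattice with $p$ sites, if $n\le p^{1/2}-4$, then $R(\Delta)=1/2$ for every $\Delta>0$.*

For this graph and $n\asymp p^\delta$, the behaviour of $R$ therefore changes at $\delta=1/2$. By contrast, the maximum likelihood estimator of $\Sigma$ exists almost surely as soon as $n\ge5$, because every subgraph has a vertex of degree at most four; see Gross and Sullivant [12].

## Appendix

To prove Theorem 2.1, we construct for each fixed parameter value an estimator that is unbiased at all parameter values and accurate at the fixed one. By completeness, all these estimators have the same conditional expectation given the sufficient statistic. That single estimator is then accurate everywhere.

For a space $\mathcal M$ of symmetric matrices with orthonormal basis $\{B_a\}$, put

$$M(\mathcal M)=\sum_aB_a^2.$$

This matrix does not depend on the basis, and its trace is $\dim\mathcal M$. Its eigenvalues play the part of vertex degrees. Separating the large ones is modelled on the treatment of high degree vertices in graph algorithms, as in [5]. A related square root phenomenon for matrix–vector queries was found by Amsel et al. [1].

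We use four known facts.

**(F1)** If $F$ is a nonzero polynomial of degree at most $r$ in standard normal variables, then $P(|F|\le\varepsilon^r\,\mathbb E|F|)\le Cr\varepsilon$ [4, Theorem 8].

**(F2)** For independent centred symmetric random matrices $X_i$ of order at most $p$ [22, Theorem I],

$$\Big(\mathbb E\big\|\textstyle\sum X_i\big\|^2\Big)^{1/2}\le C\ell^{1/2}\big\|\textstyle\sum\mathbb EX_i^2\big\|^{1/2}+C\ell\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$

**(F3)** For a polynomial of degree at most two in normal variables and $r\ge2$, the $L^r$ norm is at most $r-1$ times the $L^2$ norm [14, Theorem 5.10]. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

**(F4)** If $G$ is an $r\times m$ standard normal matrix, then $\mathbb E(\|G\|-\sqrt r)_+^2\le Cm$. If $V\sim W_m(I,N)$ and $N\ge Cm$, then $\mathbb E\|NV^{-1}-I\|^2\le Cm/N$. These follow by integrating the singular value tail bounds in [7, Theorem II.13] and [13, Proposition A.3].

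For a matrix $Y$ with $p$ rows, let $J_Y$ be the linear map $A\mapsto AY$ on $\mathcal L$. Let

$$s(Y)=\min\{\|AY\|_F:A\in\mathcal L,\ \|A\|_F=1\}.$$

**Lemma A.1.** *There is an integer $n_0\le C\sqrt d$, depending only on $\dim\mathcal L$, such that a $p\times n_0$ standard normal matrix $Z$ satisfies $\mathbb E\,s(Z)^{-4}\le\exp(C\ell^2)$.*

**Proof.** We first control a fixed fraction of the singular values on any subspace $\mathcal M\subset\mathcal L$ of dimension $f\ge1$. Let $Z$ have $t=\lceil2\sqrt f\rceil$ columns, and write $J$ for the restriction of $J_Z$ to $\mathcal M$.

Let $P$ project onto the eigenspaces of $M=M(\mathcal M)$ with eigenvalues at most $2\sqrt f$. The rank of $I-P$ is at most $\sqrt f/2$. By Bessel's inequality, $\sum_a\|(I-P)B_a(I-P)\|_F^2\le f/4$. Since the $B_a$ are symmetric, it follows that $\sum_a\|PB_a\|_F^2\ge3f/8$.

Define the $f\times f$ matrix $H$ by $H_{aa'}=t^{-1}\langle PB_aZ,PB_{a'}Z\rangle$. Then $0\preceq H\preceq J^*J$, $\mathbb EH\preceq I$ and $\mathbb E\operatorname{tr}H\ge3f/8$. Also,

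$$\mathbb E\operatorname{tr}H^2\le f+\frac2t\sum_{a,a'}\|B_aPB_{a'}\|_F^2=f+\frac2t\operatorname{tr}(PMPM)\le3f.$$

By the Paley–Zygmund inequality, a uniformly chosen eigenvalue of $H$ is at least $3/16$ with probability at least $3/256$. Hence, with probability at least $1/128$, at least $q=\lceil f/256\rceil$ eigenvalues are that large.

Let $F$ be the $q$th elementary symmetric function of the eigenvalues of $J^*J$. It is a nonnegative polynomial of degree $2q$ in $Z$, and we have shown that $\mathbb EF\ge c^q$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $J$, and let $r=\lceil q/2\rceil$. Then

$$F\le2^fs_1^2\cdots s_q^2\le(Cs_1s_r)^q.$$

By (F1), $P(s_1s_r\le x)\le Cf\sqrt x$, so $\mathbb E(s_1s_r)^{-1/4}\le Cf$. Since $s_1\le\|Z\|$ and $f\le p^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,s_r^{-1/8}\le(2p)^C,\qquad r\ge f/512.\tag{A.1}$$

We now iterate, starting from $\mathcal M_0=\mathcal L$. At stage $i$, apply the above to $\mathcal M_{i-1}$ with a fresh matrix $Z_i$. Let $\sigma_i$ be the resulting $s_r$. Let $\mathcal M_i$ be the orthogonal complement in $\mathcal M_{i-1}$ of the first $r$ right singular vectors. The dimensions are nonrandom and decrease geometrically. They reach zero after $N\le C\ell$ stages, and $Z=(Z_1,\dots,Z_N)$ has at most $C\sqrt d$ columns.

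Put $\zeta=\max(1,\|Z\|)$. For $A\in\mathcal L$, let $A_i$ be its projection on $\mathcal M_i$. Then

$$\|A_{i-1}-A_i\|_F\le\|A_{i-1}Z\|_F/\sigma_i,\qquad \|A_iZ\|_F\le(1+\zeta/\sigma_i)\|A_{i-1}Z\|_F.$$

Summing the first inequality over $i$ and using the second,

$$s(Z)^{-1}\le\prod_i(1+\zeta/\sigma_i)\le\zeta^N\prod_i(1+\sigma_i^{-1}).$$

By (A.1) and successive conditioning, $\mathbb E\prod_i(1+\sigma_i^{-1})^{1/8}\le\exp(C\ell^2)$. Chi-square moments give $\mathbb E\zeta^{N/8}\le\exp(C\ell^2)$. Hence $\mathbb E\,s(Z)^{-1/16}\le\exp(C\ell^2)$.

Finally, place 64 independent copies of $Z$ side by side. The new value of $s$ is at least each of the 64 old ones. So the new $s^{-4}$ is at most the product of the 64 old values of $s^{-1/16}$. □

The next estimator is a version of the score matching estimator of Forbes and Lauritzen [11], made exactly unbiased by Stein's identity [21]. From now on we suppose that $I\in\mathcal L$. The symbol $\mathbb E_I$ denotes expectation at $\Theta=I$. The word "unbiased" always refers to all positive definite $\Theta\in\mathcal L$.

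**Lemma A.2.** *From $n_0$ observations one can form an unbiased estimator $\Theta_0\in\mathcal L$ of $\Theta$ with $(\mathbb E_I\|\Theta_0-I\|_F^2)^{1/2}\le K$, where $K=\exp(C\ell^2)$.*

**Proof.** Let $Y=\Sigma^{1/2}Z$ be the data matrix. Lemma A.1, applied to the space $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$, shows that $\mathbb E\,s(Y)^{-4}<\infty$ at every $\Theta$.

For $B\in\mathcal L$ and $\rho>0$, put $J=J_Y$, $\Gamma=(J^*J+\rho)^{-1}$ and $\phi_\rho(Y)=J\Gamma B$. The derivative of $\phi_\rho$ in a direction $H$ is

$$J_H\Gamma B-J\Gamma(J_H^*J+J^*J_H)\Gamma B.$$

We have $\|J_H\|\le\|H\|_F$, $\|J\Gamma\|^2\le\|\Gamma\|$ and $\|J\Gamma J^*\|\le1$. So the derivative has norm at most $3\|\Gamma\|\|H\|_F\|B\|_F$. Thus $\phi_\rho$ is Lipschitz, and

$$|\operatorname{div}\phi_\rho|\le3pn_0\|B\|_F\,s(Y)^{-2}.$$

Since $\Theta Y=J\Theta$, integration by parts gives

$$\mathbb E\operatorname{div}\phi_\rho=\mathbb E\langle\phi_\rho,\Theta Y\rangle=\mathbb E\langle B,\Gamma J^*J\Theta\rangle.$$

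Let $\rho\to0$. By dominated convergence, $\mathbb E\operatorname{div}\phi_0=\langle B,\Theta\rangle$. Since $\operatorname{div}\phi_0$ is linear in $B$, we may define $\Theta_0\in\mathcal L$ by $\langle B,\Theta_0\rangle=\operatorname{div}\phi_0$. Then $\|\Theta_0\|_F\le3pn_0s(Y)^{-2}$, and Lemma A.1 gives the bound. □

For a subspace $U\subset\mathbb R^p$ with orthogonal projection $P_U$, write $A_U=P_UAP_U$.

**Lemma A.3.** *Let $\lambda,\varepsilon>0$. There are a subspace $U$ of codimension at most $d\lambda^{-1}\log(1+\varepsilon^{-2})$ and a space $\mathcal M$ of symmetric matrices on $U$ such that $\dim\mathcal M\le d$ and $\|M(\mathcal M)\|\le2\lambda$, and such that the orthogonal projection $\mathcal P$ onto $\mathcal M$ satisfies*

$$\|A_U-\mathcal PA_U\|_F\le\varepsilon\|A\|_F\qquad\text{for all }A\in\mathcal L.$$

**Proof.** Let $\mathcal K_U$ be the map $A\mapsto A_U$ on $\mathcal L$. Denote its nonzero singular values by $s_a$, and the corresponding left singular vectors by $B_a$. Put

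$$\mathcal G_U=\mathcal K_U^*\mathcal K_U,\qquad \varphi(U)=\log\det(\mathrm{Id}+\varepsilon^{-2}\mathcal G_U),\qquad M_U=\sum_a\frac{s_a^2}{s_a^2+\varepsilon^2}B_a^2.$$

Then $0\le\varphi(U)\le d\log(1+\varepsilon^{-2})$.

Suppose that $v'M_Uv>\lambda$ for a unit vector $v\in U$, and let $U_1=U\cap v^\perp$. For a symmetric $B$ on $U$,

$$\|B\|_F^2-\|B_{U_1}\|_F^2=2|Bv|^2-(v'Bv)^2\ge|Bv|^2.$$

By concavity of $\log\det$,

$$\varphi(U)-\varphi(U_1)\ge\operatorname{tr}\{(\mathcal G_U+\varepsilon^2)^{-1}(\mathcal G_U-\mathcal G_{U_1})\}\ge v'M_Uv>\lambda.$$

Start from $\mathbb R^p$ and remove such directions one at a time. Within the stated number of steps we reach a subspace $U$ with $\|M_U\|\le\lambda$.

Let $\mathcal M$ be spanned by the $B_a$ with $s_a>\varepsilon$. Then $M(\mathcal M)\preceq2M_U$. The last assertion holds because the discarded singular values are at most $\varepsilon$. □

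We apply Lemma A.3 with $\lambda=\sqrt d\,\ell$ and $\varepsilon=1/(pK)$. Assume the hypotheses of Theorem 2.1, and let $n_1=\lfloor\eta b\rfloor$. The codimension $m$ of $U$ satisfies

$$m\le C\sqrt d\,\ell\le C\eta^2b,\qquad m\le C\eta n_1.\tag{A.2}$$

If the constant $c$ in Theorem 2.1 is small enough, then $n_0\le n_1$ and $m\le n_1/2$. Note also that $\eta^2\ge1/b\ge1/p$. We index the blocks belonging to $U^\perp$ and $U$ by 1 and 2, respectively.

**Lemma A.4.** *From $2n_1$ observations one can form a symmetric unbiased estimator $\hat\Omega$ of $\Theta_{22}$ with $\mathbb E_I\|\hat\Omega-I\|^2\le C\eta$.*

**Proof.** Form $\Theta_0$ from the first $n_0$ observations. In another $n_1$ observations, regress block 2 on block 1. Expressed in an orthonormal basis of the residual space, the residuals are $n_1-m$ iid vectors with law $N(0,\Theta_{22}^{-1})$.

Divide these into $N=\lceil\log_2(pK)\rceil\le C\ell^2$ groups of equal size $t$, discarding any remainder. Then $c\sqrt d\,\ell^2/\eta\le t\le p$. Let $W_j$ be the second moment matrix of group $j$, and define

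$$\Omega_0=(\Theta_0)_{22},\qquad \Omega_j=\Omega_{j-1}-\mathcal P\{\operatorname{sym}(\Omega_{j-1}W_j)-I\},\qquad \hat\Omega=\Omega_N.$$

The matrix $W_j$ is independent of $\Omega_{j-1}$ and has mean $\Theta_{22}^{-1}$. By induction, every $\Omega_j$ is unbiased for $\Theta_{22}$.

Now let $\Theta=I$. Each step changes only the component in $\mathcal M$, so

$$\Omega_j-I=(\mathrm{Id}-\mathcal P)(\Omega_0-I)-\mathcal P\operatorname{sym}\{\Omega_{j-1}(W_j-I)\}.\tag{A.3}$$

By Lemmas A.2 and A.3, the first term has $L^2$ norm at most $\varepsilon K=1/p$.

For the second term, fix a symmetric $A$, and let $X=\mathcal P\operatorname{sym}\{A(zz'-I)\}$ with $z$ standard normal. For $B\in\mathcal M$,

$$\mathbb E\langle B,X\rangle^2=\operatorname{Var}(z'BAz)\le2\|A\|^2\|B\|_F^2.$$

Summing over an orthonormal basis of $\mathcal M$ gives $\mathbb E\|X\|_F^2\le2d\|A\|^2$. Next take $B=\mathcal P\operatorname{sym}(wv')$, and sum over $w$ in an orthonormal basis of $U$. This gives

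$$\mathbb E|Xv|^2\le2\|A\|^2\,v'M(\mathcal M)v,$$

so $\|\mathbb EX^2\|\le4\lambda\|A\|^2$. By (F3) with $r=2\ell$, the largest Frobenius norm among $t\le p$ copies of $X$ has $L^2$ norm at most $C\ell\sqrt d\,\|A\|$. Hence (F2) gives

$$\big(\mathbb E\|\mathcal P\operatorname{sym}\{A(W_j-I)\}\|^2\big)^{1/2}\le C\|A\|\Big\{\Big(\frac{\sqrt d\,\ell^2}t\Big)^{1/2}+\frac{\sqrt d\,\ell^2}t\Big\}\le C\sqrt\eta\,\|A\|.$$

Put $r_j=(\mathbb E_I\|\Omega_j-I\|^2)^{1/2}$. Conditioning on $\Omega_{j-1}$ in (A.3), we obtain

$$r_j\le p^{-1}+C\sqrt\eta\,(1+r_{j-1}),\qquad r_0\le K.$$

We may assume that $C\sqrt\eta\le1/2$. Then $r_N\le2^{-N}K+2/p+2C\sqrt\eta$, which is at most a constant times $\sqrt\eta$. □

**Proof of Theorem 2.1.** Fix a positive definite $\Theta_*\in\mathcal L$, and multiply the observations by $\Theta_*^{1/2}$. This replaces $\mathcal L$ by $\Theta_*^{-1/2}\mathcal L\Theta_*^{-1/2}$ and $\Theta_*$ by $I$. It does not change the $\sigma$-field generated by the sufficient statistic. So we may use the constructions above.

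Form $\hat\Omega$ from $2n_1$ observations. If $m=0$, put $\tilde\Theta=\hat\Omega$, for which (a)–(c) hold at $\Theta=I$. Otherwise, divide the remaining observations into two sets, of sizes $b-3n_1$ and $n_1$. In the $i$th set, let $\hat B_i$ be the least squares coefficient matrix of block 2 on block 1. Let $V_i$ be the matrix of sums of squares and products of block 1. Define

$$\hat\Gamma=-\hat\Omega\hat B_1,\qquad \hat\Lambda=(n_1-m-1)V_2^{-1},\qquad \tilde\Theta=\begin{pmatrix}\hat\Lambda-\operatorname{sym}(\hat\Gamma'\hat B_2)&\hat\Gamma'\\ \hat\Gamma&\hat\Omega\end{pmatrix}.$$

At every $\Theta$, we have $\mathbb E\hat B_i=-\Theta_{22}^{-1}\Theta_{21}$ and $\mathbb E\hat\Lambda=\Sigma_{11}^{-1}$. The matrices $\hat\Omega,\hat B_1,\hat B_2$ are independent. Since $\Theta_{11}=\Sigma_{11}^{-1}+\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$, the estimator $\tilde\Theta$ is unbiased.

Now let $\Theta=I$. Then $\hat B_i=G_iV_i^{-1/2}$, where $G_i$ is a $(p-m)\times m$ standard normal matrix independent of $V_i$. Thus

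$$\|\hat\Gamma\|\le(p/b)^{1/2}\cdot\|\hat\Omega\|\cdot\|p^{-1/2}G_1\|\cdot\|bV_1^{-1}\|^{1/2}.$$

The last three factors are independent. By Lemma A.4, (F4) and (A.2), each is at most $1+\xi$ for some $\xi\ge0$ with $\mathbb E\xi^2\le C\eta$. Therefore

$$\mathbb E_I\{\|\hat\Gamma\|-(p/b)^{1/2}\}_+^2\le C\eta p/b,\qquad \mathbb E_I\|\hat\Gamma\|^2\le Cp/b.\tag{A.4}$$

Since $\hat\Gamma$ has rank at most $m$ and is independent of $G_2$ and $V_2$, (F4) also gives

$$\mathbb E_I\|\hat\Gamma'\hat B_2\|^2\le\frac{Cm}{n_1}\mathbb E_I\|\hat\Gamma\|^2\le C\eta\frac pb,\qquad \mathbb E_I\|\hat\Lambda-I\|^2\le C\eta.\tag{A.5}$$

The off-diagonal part of $\tilde\Theta$ has norm $\|\hat\Gamma\|$. So (A.4), (A.5) and Lemma A.4 prove (c) for $\tilde\Theta$.

The $(2,2)$ block of $\tilde\Theta-I$ has expected squared Frobenius norm at most $C\eta p$. Each other block has rank at most $m$, and so contributes at most $Cmp/b\le C\eta p$. This proves (b).

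For unit vectors $u,v$ of the appropriate sizes, integration over $G_1$ and over $G_2$, respectively, gives

$$\mathbb E_I(u'\hat\Gamma v)^2\le\frac Cb,\qquad \mathbb E_I(u'\hat\Gamma'\hat B_2v)^2\le\frac C{n_1}\mathbb E_I\|\hat\Gamma\|^2\le\frac{Cp}{\eta b^2}\le C\eta^3.$$

The last step uses $p\le d\le\eta^4b^2$. Together with the bounds for $\hat\Omega$ and $\hat\Lambda$, this proves (a).

Transform $\tilde\Theta$ back to the original coordinates, and let $\hat\Theta$ be its conditional expectation given the sufficient statistic. Then $\hat\Theta$ is unbiased. By completeness it is, up to null sets, the same for every choice of $\Theta_*$. The three losses in (a)–(c) are convex, so Jensen's inequality carries the bounds at $\Theta_*$ from $\tilde\Theta$ to $\hat\Theta$. Since $\Theta_*$ was arbitrary, they hold everywhere. The minimum variance property follows from the Lehmann–Scheffé theorem. □
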